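# A Short Proof of Instance-Dependent Regret Bounds for Nonstochastic Linear Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear partial monitoring, the loss of an action and the feedback it produces are two different linear functions of a hidden outcome. Di Gennaro, Eldowa, and Cesa-Bianchi obtained instance-dependent $\sqrt T$ regret in locally observable games by bounding the value of an exploration-by-optimization program. Their proof applies the minimax theorem and then constructs an exploration distribution against each loss vector. We prove their bound, with the same constants and the same range of learning rates, without either step. We minimize the estimator's variance plus a quadratic penalty and read the bound off the first-order condition. The argument uses only calculus and linear algebra. It also shows that the variance can be controlled without changing the mean feature vector proposed by exponential weights.

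## 1 Introduction

A partial monitoring game asks a learner to compete with the best fixed action while receiving only indirect evidence about its losses. In the linear version, action $a$ costs $\psi_a^\top\ell$ and reveals $M_a^\top\ell$, where $\ell$ is the hidden outcome of the round. The achievable regret over $T$ rounds depends on which observations are needed to compare two actions. If actions that are no worse than the worse of the two always suffice, the game is *locally observable* and the rate is $\sqrt T$. If costlier actions are sometimes needed, the game is only *globally observable* and the rate is $T^{2/3}$. Kirschner et al. [7] identified these conditions in the stochastic setting.

Di Gennaro et al. [4] studied the adversarial problem through the exploration-by-optimization (EXO) method of Lattimore and Szepesvári [10]. In this method, exponential weights proposes a distribution $q$. The learner then samples from a distribution $p$ chosen to balance its excess loss over $q$ against the variance of the loss estimates. The main theorem of [4] bounds the value of this tradeoff in locally observable games. The bound gives near-optimal regret for full information, feedback graphs, and linear bandits alike.

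The proof in [4] has three stages. It first exchanges the choices of $p$ and $\ell$ by Sion's theorem, which requires convexity and continuity properties of the matrix pseudoinverse. For each $\ell$, it then builds a distribution by moving the mass of $q$ to better actions. The variance of this distribution is bounded through a change of anchor and comparisons between pseudoinverses of possibly singular matrices. Finally, it mixes in an optimal design to keep the estimates bounded.

### 1.1 Contributions

We replace the first two stages with one computation at the minimizer of a smooth function (Proposition 2). The first-order condition says that the marginal information supplied by each action is at most an affine function of its features. We regard this affine function as a loss and apply local observability to it. The result is an inequality in which the variance bounds itself.

The proof needs no minimax or duality theorem, no convexity of the objective, and no mass transfer. Every inverse is taken on a space where the matrix is positive definite. We retain from [4] the mixing stage and a short geometric lemma, and we prove both here.

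The conclusion (Theorem 1) is slightly stronger than that of [4]. Apart from the forced exploration, the sampling distribution has exactly the same expected loss as $q$ against every outcome. In the variance term, the rank of the observation matrices is also replaced by the affine dimension of the features, which is never larger. For completeness, we include the reduction from regret to the EXO program and the bound for globally observable games. Both follow the arguments of [4].

### 1.2 Additional related works

The closest work is [4], which contains the only earlier proof of the theorem that we know of. Its mass transfer descends from the water transfer argument for finite games [9, 10]. Balagopalan et al. [2] recently showed that inverse gap weighting is an effective explicit exploration rule in locally observable games. Their setting is finite, stochastic, and contextual, and their objective differs from the one studied here.

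Our tools have earlier sources. Deriving an exploration guarantee from the optimality conditions of a design criterion goes back to Kiefer and Wolfowitz [6]. The log-determinant barrier of Foster et al. [5] applies this idea to linear bandits. Producing a Lagrange multiplier with a quadratic penalty is classical [11]. Lemma 2 is the standard bound on the sum of leverage scores, or total sensitivity in the terminology of [8]. It plays a role similar to that of the information ratio bound of Russo and Van Roy [12]. The new step is to apply local observability to the multiplier and close the estimate directly at the minimizer.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm it induces, $\preceq$ for the Loewner order, and $\Delta_k$ for the probability simplex in $\mathbb R^k$. The span of a family of matrices is the span of their columns.

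### 2.1 Problem setting

We adopt the setting of [4]. Each action $a\in\mathcal A=\{1,\dots,k\}$ has a known feature vector $\psi_a\in\mathbb R^d$ and a known observation matrix $M_a\in\mathbb R^{d\times n(a)}$. The loss space $\mathcal L\subset\mathbb R^d$ is convex and compact, contains a Euclidean ball centered at the origin, and satisfies
$$
|(\psi_a-\psi_b)^\top\ell|\le 2\qquad\text{for all }a,b\in\mathcal A,\ \ell\in\mathcal L. \tag{1}
$$
An adversary fixes $\ell_1,\dots,\ell_T\in\mathcal L$. In round $t$, the learner draws an action $A_t$ and sees $M_{A_t}^\top\ell_t$. Its regret is
$$
R_T=\max_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T(\psi_{A_t}-\psi_a)^\top\ell_t .
$$

Let $H$ be the matrix with columns $\psi_a$, so that $Hp$ is the mean feature vector under $p\in\Delta_k$. Let $\mathcal A^*$ contain one action for each vertex of the convex hull of the features, and let $\Delta_k^*$ be the set of distributions supported on $\mathcal A^*$. Finally, put
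$$
\mathbf M=[M_1\ \cdots\ M_k],\qquad \mathcal U=\operatorname{col}(\mathbf M),\qquad r=\operatorname{rank}(\mathbf M),\qquad s=\dim\operatorname{span}\{\psi_a-\psi_b: a,b\in\mathcal A\}.
$$

### 2.2 Observability conditions and alignment constants

For $C\subseteq\mathbb R^d$, let $\mathcal P(C)$ be the set of actions that minimize $a\mapsto\psi_a^\top\ell$ for some $\ell\in C$.

**Definition 1** ([7]). A game is *globally observable* if $\psi_a-\psi_b\in\mathcal U$ for all $a,b\in\mathcal A$. It is *locally observable* if, for every convex $C\subseteq\mathbb R^d$ and all $a,b\in\mathcal P(C)$,
$$
\psi_a-\psi_b\in\operatorname{span}\{M_c:c\in\mathcal P(C)\}.
$$

The choice $C=\{0\}$ shows that local observability implies global observability. We assume the latter throughout, so $s\le r$. We also assume $r\ge1$, since otherwise all features coincide and the bounds below are trivial.

For $p\in\Delta_k$, let $Q(p)=\sum_c p_cM_cM_c^\top$. We regard such matrices as operators on $\mathcal U$ and take inverses and determinants there. The inverse of a positive definite operator on $\mathcal U$ agrees with the pseudoinverse used in [4].

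The global constants of [4] are
$$
\beta_{\rm glo}=\max_{a,b}\ \min\Big\{\sum_c\|v(c)\|:\ \psi_a-\psi_b=\sum_cM_cv(c)\Big\},
\qquad
w^*=\min_S\max_c\|Q(\pi_S)^{-1/2}M_c\|^2 .
$$
Here $\pi_S$ is the uniform distribution on $S$, and $S$ ranges over the sets of actions whose observation matrices span $\mathcal U$.

The local constants depend on a loss vector $\ell\in\mathbb R^d$. Let $\mathcal M_\ell$ be the set of families $\lambda=(\lambda_a(c))_{a\in\mathcal A^*,c\in\mathcal A}$, with $\lambda_a(c)\in\mathbb R^{n(c)}$, such that for some $a^*\in\mathcal P(\{\ell\})$ and every $a\in\mathcal A^*$,
$$
\psi_a-\psi_{a^*}=\sum_cM_c\lambda_a(c)
\qquad\text{and}\qquad
\lambda_a(c)\ne0\ \Longrightarrow\ \psi_c^\top\ell\le\psi_a^\top\ell. \tag{2}
$$
For such a family, put
$$
\beta_\lambda=\max_{a\in\mathcal A^*}\sum_c\|\lambda_a(c)\|,\qquad
\operatorname{supp}(\lambda)=\{c:\lambda_a(c)\neq0\text{ for some }a\in\mathcal A^*\}.
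$$

## 3 Exploration-by-Optimization

Fix a learning rate $\eta>0$ and a stability parameter $\delta\in(0,1/2]$. The operator $Q_\delta(p)=Q((1-\delta)p+\delta\pi_{\mathcal A})$ is positive definite on $\mathcal U$ for every $p\in\Delta_k$. As in [4], let $L>0$ satisfy
$$
\big|(\psi_a-\psi_b)^\top Q_\delta(p)^{-1}M_cM_c^\top\ell\big|\le L\,\big\|M_c^\top Q_\delta(p)^{-1}(\psi_a-\psi_b)\big\| \tag{3}
$$
for all $a,b,c\in\mathcal A$, $p\in\Delta_k$, and $\ell\in\mathcal L$. One valid choice is $L=\max_{c,\ell}\|M_c^\top\ell\|$.

The program of [4] is defined through
$$
\begin{aligned}
\mathcal E(a,b;p)&=\|Q_\delta(p)^{-1/2}(\psi_a-\psi_b)\|^2,\\
z(p)&=\max_{a,b}\mathcal E(a,b;p)+\max_c\|Q_\delta(p)^{-1/2}M_c\|^2,\\
\Lambda_{\eta,q}(p,\ell)&=\frac1\eta\,\ell^\top H(p-q)+L^2\sum_{a,b}q_aq_b\,\mathcal E(a,b;p).
\end{aligned}
$$
Its feasible set and its worst-case value are
$$
\Xi_\eta=\Big\{p\in\Delta_k:z(p)\le\frac2{\eta L}\Big\},\qquad
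\Lambda^*_\eta=\sup_{q\in\Delta_k^*}\ \min_{p\in\Xi_\eta}\ \max_{\ell\in\mathcal L}\Lambda_{\eta,q}(p,\ell).
$$

In round $t$, the associated policy proceeds as follows.

1. Set $q_t(a)\propto\exp\big(-\eta\sum_{i<t}\hat y_i(a)\big)$ on $\mathcal A^*$, and $q_t(a)=0$ elsewhere.
2. Choose $\tilde p_t\in\Xi_\eta$ and draw $A_t$ from $p_t=(1-\delta)\tilde p_t+\delta\pi_{\mathcal A}$.
3. Set $\hat y_t(a)=(\psi_a-Hq_t)^\top Q(p_t)^{-1}M_{A_t}M_{A_t}^\top\ell_t$.

The following guarantee is proved in Appendix B.

**Proposition 1** ([4]). *If $\max_{\ell\in\mathcal L}\Lambda_{\eta,q_t}(\tilde p_t,\ell)\le\alpha$ in every round, then*
$$
R_T\le\frac{\log k}\eta+\eta\alpha T+2\delta T .
$$

## 4 Locally Observable Games

This section states the main result and explains the argument. The complete proof consists of Appendices A and C. We first record that the weights in (2) exist.

**Lemma 1** ([4]). *In a locally observable game, $\mathcal M_\ell\neq\varnothing$ for every $\ell\in\mathbb R^d$.*

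The bound involves two constants,
$$
K=\max_{\ell\in\mathcal L}\ \inf_{\lambda\in\mathcal M_\ell}\beta_\lambda^2\min\{s,|\operatorname{supp}(\lambda)|\},
\qquad
D=(1+\beta_{\rm glo}^2)\min\{r,w^*\}. \tag{4}
$$
The set $\mathcal M_\ell$ depends only on how $\ell$ orders the actions. Hence the maximum is attained, and it is finite by Lemma 1. Since $\mathcal L$ contains a centered ball, taking the maximum over all $\ell\in\mathbb R^d$ gives the same value.

For a positive definite operator $G$ on $\mathcal U$, define the variance
$$
V_q(G)=\sum_aq_a(\psi_a-Hq)^\top G^{-1}(\psi_a-Hq).
$$
Independent copies $X,X'$ of a random vector satisfy $\mathbb E\|X-X'\|^2=2\mathbb E\|X-\mathbb EX\|^2$. Therefore
$$
\Lambda_{\eta,q}(p,\ell)=\frac1\eta\,\ell^\top H(p-q)+2L^2\,V_q(Q_\delta(p)). \tag{5}
$$
If $Hp=Hq$, the first term vanishes for all $\ell$ at once. The next proposition shows that this requirement is compatible with a small variance. The operator $Q_0$ will account for the forced exploration.

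**Proposition 2.** *Suppose the game is locally observable. For every $q\in\Delta_k^*$ and every positive definite $Q_0$ on $\mathcal U$, there is $\hat p\in\Delta_k$ such that*
$$
H\hat p=Hq\qquad\text{and}\qquad V_q(Q_0+Q(\hat p))\le K .
$$

To prove this, we minimize the variance $V$ plus the penalty $\frac N2\|H(p-q)\|^2$. Let $h_c$ be the rate at which extra mass on action $c$ reduces $V$. At the minimizer, $h_c$ is at most a quantity $y_c$ that is affine in $\psi_c$ and has $q$-average $V-N\|H(p-q)\|^2$.

Now treat $y$ as a loss. By (2), each $a\in\mathcal A^*$ can be compared with an optimal action using only actions $c$ with $h_c\le y_c\le y_a$. The Cauchy–Schwarz inequality then gives
$$
2V\le K+\sum_aq_ay_a=K+V-N\|H(p-q)\|^2 .
$$
Letting $N\to\infty$ proves the proposition. Mixing $\hat p$ with an optimal design makes it feasible and yields the main result.

**Theorem 1.** *In a locally observable game, if $1/\eta\ge2L(1+\beta_{\rm glo}^2)\min\{r,w^*\}$, then*
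$$
\Lambda^*_\eta\le\max_{\ell\in\mathcal L}\ \inf_{\lambda\in\mathcal M_\ell}8L^2\beta_\lambda^2\min\{s,|\operatorname{supp}(\lambda)|\}+2L(1+\beta_{\rm glo}^2)\min\{r,w^*\}.
$$
*For each $q\in\Delta_k^*$, the bound is met by a distribution $(1-\gamma)\hat p+\gamma\pi\in\Xi_\eta$, where $H\hat p=Hq$, $\gamma=\eta LD$, and $\pi$ depends only on the observation matrices.*

Theorem 1 of [4] is this inequality, under the same condition on $\eta$, with $s$ replaced by $\operatorname{rank}(\mathbf M)$. It follows because $s\le\operatorname{rank}(\mathbf M)$.

For the regret, assume $k\ge2$, put $\alpha=8L^2K+2LD$, and take $\eta=\min\{1/(2LD),\sqrt{\log k/(\alpha T)}\}$. Proposition 1 gives
$$
R_T\le2\sqrt{\alpha T\log k}+2LD\log k+2\delta T .
$$
The form of the distribution in Theorem 1 also simplifies the policy.

**Affinely independent features.** Here $H\hat p=Hq$ forces $\hat p=q$. Exponential weights mixed with a fixed design therefore meets the bound, and no program has to be solved in each round. This covers every locally observable game whose features are the standard basis vectors, whatever its observation matrices. Policies of this form are familiar from feedback graphs [1] and linear bandits [3].

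**General features.** One can obtain $\hat p$ by minimizing $V_q\big(Q_\delta((1-\gamma)p+\gamma\pi)\big)$ over $p\in\Delta_k$ subject to the linear constraint $Hp=Hq$. This requires no maximization over $\mathcal L$.

## 5 Globally Observable Games

Without local observability, one keeps $\hat p=q$ and lets the design control the variance as well. Define
$$
\beta_{2,\rm glo}=\max_{a,b}\ \min\{\|v\|:\psi_a-\psi_b=\mathbf Mv\},\qquad
u^*=\min_S\|Q(\pi_S)^{-1/2}\mathbf M\|^2,
$$
where $S$ ranges as in the definition of $w^*$. Let $D'=\min\{D,(1+\beta_{2,\rm glo}^2)u^*\}$.

**Theorem 2** ([4]). *In a globally observable game, if $1/\eta\ge(1+L^2)D'$, then $\Lambda_\eta^*\le4L\sqrt{D'/\eta}$.*

The proof is in Appendix D. The form stated in [4] follows from $\sqrt{1+\beta^2}\le1+\beta$. With $\eta$ of order $T^{-2/3}$ and $\delta$ small, Proposition 1 gives regret of order $T^{2/3}$.

## 6 Limitations and Future Work

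Our simplification concerns the upper bound for locally observable games. We have not revisited the lower bounds of [4]. Like that work, we assume finitely many actions and use observability conditions suited to full-dimensional loss spaces. The first-order condition still makes sense for compact action sets, but the finiteness of $K$ then needs a separate argument. Whether $K$ characterizes the minimax regret in general is not addressed here.

## Appendix A: Auxiliary Results

Suppose that $p$ minimizes a function $F$ over $\Delta_k$ and that $F$ is differentiable at $p$. The derivative of $F$ toward each vertex of the simplex is then nonnegative, that is,
$$
\partial_cF(p)\ge\sum_bp_b\,\partial_bF(p)\qquad\text{for every }c\in\mathcal A. \tag{6}
$$

**Lemma 2.** *Let $q\in\Delta_k$ and $S\subseteq\mathcal A$, and let the vectors $(\theta_a)_{a\in\mathcal A}$ lie in an $s$-dimensional subspace of $\mathbb R^d$. Put $h_c=\sum_aq_a\|M_c^\top\theta_a\|^2$. There are numbers $\rho_a\ge0$, indexed by the support of $q$, such that*
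$$
\sum_aq_a\rho_a\le\min\{s,|S|\}
\qquad\text{and}\qquad
\|M_c^\top\theta_a\|^2\le\rho_ah_c\quad\text{whenever }q_a>0,\ c\in S .
$$

*Proof.* If $|S|\le s$, take $\rho_a=\sum_{c\in S:\,h_c>0}\|M_c^\top\theta_a\|^2/h_c$. Each summand has $q$-average one. The omitted actions cause no difficulty, since $h_c=0$ forces $M_c^\top\theta_a=0$ whenever $q_a>0$.

Otherwise, let $\Theta=\sum_aq_a\theta_a\theta_a^\top$, which is positive definite on $\operatorname{span}\{\theta_a:q_a>0\}$. Take $\rho_a=\theta_a^\top\Theta^{-1}\theta_a$, with the inverse taken on that span. Then $\sum_aq_a\rho_a=\operatorname{tr}(\Theta^{-1}\Theta)\le s$. By Cauchy–Schwarz, $(x^\top\theta_a)^2\le\rho_a\,x^\top\Theta x$ for every $x\in\mathbb R^d$. Summing over the columns $x$ of $M_c$ gives the second claim. ∎

**Lemma 3.** *There is $\pi\in\Delta_k$, depending only on the observation matrices, such that $z((1-\gamma)\hat p+\gamma\pi)\le2D/\gamma$ for all $\hat p\in\Delta_k$ and $\gamma\in(0,1]$.*

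*Proof.* Let $m=\min\{r,w^*\}$. We first find $\pi$ such that $Q(\pi)$ is positive definite and $\|Q(\pi)^{-1/2}M_c\|^2\le m$ for all $c$. If $m=w^*$, the definition of $w^*$ supplies it. Otherwise, following [6], let $\pi$ maximize $\det Q(\pi)$. The maximum is positive, and (6) applied to $-\log\det Q$ gives the second inequality in
$$
\|Q(\pi)^{-1/2}M_c\|^2\le\operatorname{tr}\big(Q(\pi)^{-1}M_cM_c^\top\big)\le\sum_b\pi_b\operatorname{tr}\big(Q(\pi)^{-1}M_bM_b^\top\big)=r .
$$

Now let $G=Q_\delta((1-\gamma)\hat p+\gamma\pi)$. Since $G\succeq\frac\gamma2Q(\pi)$, we have $\|G^{-1/2}M_c\|^2\le2m/\gamma$ for all $c$. The triangle inequality and the definition of $\beta_{\rm glo}$ then give $\|G^{-1/2}(\psi_a-\psi_b)\|^2\le\beta_{\rm glo}^2\cdot2m/\gamma$ for all $a,b$. Adding these two bounds proves the lemma. ∎

## Appendix B: Proofs of Section 3

*Proof of Proposition 1.* Fix a round $t$ and let $\mathbb E_t$ denote expectation given the past. We have $\hat y_t(a)=\sum_bq_t(b)X_{ab}$, where
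$$
X_{ab}=(\psi_a-\psi_b)^\top Q(p_t)^{-1}M_{A_t}M_{A_t}^\top\ell_t .
$$
Global observability gives $\mathbb E_tX_{ab}=(\psi_a-\psi_b)^\top\ell_t$. By (3), we have $\mathbb E_tX_{ab}^2\le L^2\mathcal E(a,b;\tilde p_t)$ and
$$
|X_{ab}|\le L\,\|Q(p_t)^{-1/2}M_{A_t}\|\sqrt{\mathcal E(a,b;\tilde p_t)}\le\frac L2\,z(\tilde p_t)\le\frac1\eta .
$$

Let $W_t=\sum_{a\in\mathcal A^*}\exp(-\eta\sum_{i<t}\hat y_i(a))$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$ and $\sum_aq_t(a)\hat y_t(a)=0$,
$$
\log\frac{W_{t+1}}{W_t}\le\eta^2\sum_aq_t(a)\hat y_t(a)^2 .
$$
Sum over $t$, and use $W_1\le k$ and $W_{T+1}\ge\exp(-\eta\sum_t\hat y_t(a^*))$, where $a^*\in\mathcal A^*$ is a best action in hindsight. Taking expectations and applying Jensen's inequality to $\hat y_t(a)^2$ gives
$$
\mathbb E\sum_t(Hq_t-\psi_{a^*})^\top\ell_t\le\frac{\log k}\eta+\eta L^2\,\mathbb E\sum_t\sum_{a,b}q_t(a)q_t(b)\,\mathcal E(a,b;\tilde p_t).
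$$
By (1), $\ell_t^\top H(p_t-q_t)\le\ell_t^\top H(\tilde p_t-q_t)+2\delta$. Adding these inequalities over all rounds yields
$$
R_T\le\frac{\log k}\eta+\eta\,\mathbb E\sum_t\Lambda_{\eta,q_t}(\tilde p_t,\ell_t)+2\delta T,
$$
and the claim follows. ∎

## Appendix C: Proofs of Section 4

*Proof of Lemma 1.* We follow [4]. Fix $a^*\in\mathcal P(\{\ell\})$ and let $a\in\mathcal A^*$. Since $\psi_a$ is a vertex, some $v$ satisfies $\psi_a^\top v<\psi_c^\top v$ whenever $\psi_c\ne\psi_a$. Let $C$ be the segment from $\ell$ to $v$. Both $a$ and $a^*$ belong to $\mathcal P(C)$, so $\psi_a-\psi_{a^*}\in\operatorname{span}\{M_c:c\in\mathcal P(C)\}$. An action $c$ with $\psi_c^\top\ell>\psi_a^\top\ell$ is strictly worse than $a$ at both ends of $C$, so it does not belong to $\mathcal P(C)$. This gives (2). ∎

*Proof of Proposition 2.* Fix $N>0$ and let $p$ minimize over $\Delta_k$ the smooth function
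$$
F(p)=V_q(Q_0+Q(p))+\frac N2\|H(p-q)\|^2 .
$$
At this minimizer, write $G=Q_0+Q(p)$, $V=V_q(G)$, and
$$
\ell=NH(p-q),\qquad\theta_a=G^{-1}(\psi_a-Hq),\qquad h_c=\sum_aq_a\|M_c^\top\theta_a\|^2 .
$$
Since $\partial_cG^{-1}=-G^{-1}M_cM_c^\top G^{-1}$, we have $\partial_cF(p)=\psi_c^\top\ell-h_c$. Moreover,
$$
\sum_cp_ch_c=\sum_aq_a\,\theta_a^\top Q(p)\theta_a\le\sum_aq_a\,\theta_a^\top G\theta_a=V .
$$
The first-order condition (6) therefore gives
$$
0\le h_c\le y_c:=V+(\psi_c-Hp)^\top\ell\qquad\text{for every }c\in\mathcal A. \tag{7}
$$

Take any $\lambda\in\mathcal M_\ell$, with $a^*$ as in (2). The vectors $\theta_a$ lie in the image under $G^{-1}$ of the span of the feature differences, which has dimension $s$. Let $(\rho_a)$ be given by Lemma 2 with $S=\operatorname{supp}(\lambda)$.

Let $q_a>0$, so that $a\in\mathcal A^*$. If $\lambda_a(c)\neq0$, then (7) and (2) give $h_c\le y_c\le y_a$, and hence $\|M_c^\top\theta_a\|^2\le\rho_ay_a$. Thus
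$$
2(\psi_a-\psi_{a^*})^\top\theta_a=2\sum_c\lambda_a(c)^\top M_c^\top\theta_a\le2\beta_\lambda\sqrt{\rho_ay_a}\le\beta_\lambda^2\rho_a+y_a .
$$
Average this inequality over $a\sim q$. Because $\sum_aq_a\theta_a=0$, we may replace $\psi_{a^*}$ by $Hq$ in the average of the left side, which is then $2V$. The average of $y_a$ is $V-\ell^\top H(p-q)$. We obtain
$$
V+\ell^\top H(p-q)\le\beta_\lambda^2\min\{s,|\operatorname{supp}(\lambda)|\}. \tag{8}
$$
The infimum of the right side over $\lambda\in\mathcal M_\ell$ is at most $K$, as noted after (4). Hence
$$
V+N\|H(p-q)\|^2\le K .
$$
Let $\hat p$ be a limit point of the minimizers as $N\to\infty$. By continuity, $H\hat p=Hq$ and $V_q(Q_0+Q(\hat p))\le K$. ∎

*Proof of Theorem 1.* Fix $q\in\Delta_k^*$ and take $\pi$ from Lemma 3. By hypothesis, $\gamma=\eta LD$ lies in $(0,1/2]$, so $\tau=(1-\delta)(1-\gamma)\ge1/4$. Let $\hat p$ be given by Proposition 2 for the positive definite operator
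$$
Q_0=\frac{(1-\delta)\gamma\,Q(\pi)+\delta\,Q(\pi_{\mathcal A})}{\tau},
$$
and set $p=(1-\gamma)\hat p+\gamma\pi$.

Lemma 3 gives $z(p)\le2D/\gamma=2/(\eta L)$, so $p\in\Xi_\eta$. By construction, $H(p-q)=\gamma H(\pi-q)$ and $Q_\delta(p)=\tau\,(Q_0+Q(\hat p))$. For every $\ell\in\mathcal L$, (5) and (1) therefore give
$$
\Lambda_{\eta,q}(p,\ell)\le\frac{2\gamma}\eta+\frac{2L^2}\tau K\le2LD+8L^2K,
$$
which is the claimed bound. ∎

**Remark.** The standing assumption that $\mathcal L$ contains a centered ball is used to obtain $H\hat p=Hq$. The bound on $\Lambda^*_\eta$ also holds without it. Put $\kappa=(1-\gamma)\tau/(2\eta L^2)$ and replace the penalty $\frac N2\|x\|^2$, where $x=H(p-q)$, by
$$
\max_{\ell\in\kappa\mathcal L}\Big\{\ell^\top x-\frac{\|\ell\|^2}{2N}\Big\}=\frac N2\|x\|^2-\frac1{2N}\operatorname{dist}(Nx,\kappa\mathcal L)^2 .
$$
Its gradient in $x$ is the maximizer $\ell\in\kappa\mathcal L$, and (8) holds for this $\ell$ with the same proof. Letting $N\to\infty$ gives $\hat p$ with $V_q(Q_0+Q(\hat p))+\kappa\max_{\ell\in\mathcal L}\ell^\top H(\hat p-q)\le K$. Substituting into (5) again gives $2LD+8L^2K$.

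## Appendix D: Proofs of Section 5

*Proof of Theorem 2.* We first check that Lemma 3 holds with $D'$ in place of $D$, for a suitable $\pi$. If $D'<D$, let $\pi=\pi_S$ attain $u^*$. With $G$ as in the proof of that lemma, $\|G^{-1/2}\mathbf M\|^2\le2u^*/\gamma$. Each $M_c$ is a block of $\mathbf M$, and each feature difference equals $\mathbf Mv$ for some $v$ with $\|v\|\le\beta_{2,\rm glo}$. Hence $z((1-\gamma)\hat p+\gamma\pi)\le2D'/\gamma$.

Given $q\in\Delta_k^*$, take $\gamma=L\sqrt{\eta D'}$ and $p=(1-\gamma)q+\gamma\pi$. The hypothesis gives $\gamma\le1$ and $D'\le1/\eta$, so
$$
z(p)\le\frac{2D'}\gamma=\frac2L\sqrt{\frac{D'}\eta}\le\frac2{\eta L}.
$$
Thus $p\in\Xi_\eta$. For every $\ell\in\mathcal L$, (1) gives
$$
\Lambda_{\eta,q}(p,\ell)\le\frac{2\gamma}\eta+L^2z(p)\le4L\sqrt{D'/\eta},
$$
which proves the theorem. ∎
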